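# Multi-objective multistage stochastic programming with changing weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a $T$-stage stochastic program with $o$ objectives whose decision maker announces a new trade-off weight in every stage. We assume that the noise is finite, stagewise independent and not foretold by the weights, that stage costs lie in $[0,1]$, and that the incoming state changes the fixed-weight cost-to-go by at most $H$. We give a policy that uses only the fixed-weight cost-to-go functions, and no model of the weights, whose regret is $O(\sqrt{oHT(1+P)}\,\log^{3/2}T)$. Here $P$ is the total predictable drift of the weights, which is zero for any martingale. If the weights are independent of the noise, the bound holds even against a competitor who knows all future weights. For $T\ge o^5H(1+P)$, no policy that is ignorant of the law of the weights can improve the worst-case bound by more than the logarithmic factor.

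**Keywords** multi-objective · stochastic programming · changing preferences · regret · martingale

## 1 Introduction

Multi-objective multistage stochastic programs can be solved by the weighted-sum method. Given $o\ge2$ objectives and a weight in the simplex $\Lambda=\{\lambda\in\mathbb R^o_+:\sum_i\lambda_i=1\}$, the cost-to-go functions are:

$$
V_t(x,\lambda)=\mathbb E_{\omega_t}\Big[\min_{x_t\in\mathcal X_t(x,\omega_t)}\ \lambda^\top C_t(\omega_t)x_t+V_{t+1}(x_t,\lambda)\Big],\qquad V_{T+1}=0. \tag{1}
$$

The minimizers form a policy $\pi^\lambda$. Dowson, Morton and Downward [9] observe that $V_t$ is a saddle function and, for $o=2$, extend stochastic dual dynamic programming [15] to treat all weights in one run. Their guarantee requires the decision maker to keep one weight for all $T$ stages. They note that this assumption is strong, and leave open how to treat a changing weight quantitatively [9, Sect. 4.1].

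This paper addresses that question. At the start of stage $t$, the decision maker announces a weight $\lambda_t\in\Lambda$, by which the cost vector $c_t=C_t(\omega_t)x_t$ of that stage is judged. The operator does not know how the weights are generated.

**Definition 1** The *regret* of a policy with costs $c_t$ against a competitor with costs $c_t^*$ is $\mathbb E\sum_{t=1}^T\lambda_t^\top(c_t-c_t^*)$. The *drift* of the weights is:

$$
P=\sum_{t=1}^{T-1}\mathbb E\,\big\|\,\mathbb E[\lambda_{t+1}\mid\lambda_1,\dots,\lambda_t]-\lambda_t\big\|_1 .
$$

Drift counts only the foreseeable part of each change. Suppose, for example, that the decision maker is learning how emissions should be valued against unmet demand, and announces the posterior mean of the correct weight. Then $P=0$, whatever the prior and whatever evidence arrives. Even in this case, applying $\pi^{\lambda_t}$ in stage $t$ can have regret linear in $T$, and so can keeping $\pi^{\lambda_1}$ (Section 5.1).

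Several lines of work are related. Hamel and Löhne [10] use set optimization to display the flexibility that a first-stage decision leaves for a later change of preference. Changing weights are studied empirically in reinforcement learning [1, 14]. Wu et al. [16] prove regret bounds when the weight changes only between episodes, at which point the state is reset. If the weights follow a known affine recursion, they can be added to the state as in [8]. Musavi et al. [13] study when to re-plan in time-varying Markov decision processes.

The closest results are of two kinds. The first bounds dynamic regret by the total variation of the costs [3] or of the competing policies. For mixing Markov decision processes with costs revealed after each decision, Zhao et al. [17] obtain a bound of order $\sqrt{T(1+\text{variation})}$. A bounded martingale can have expected variation of order $\sqrt T$, for which a bound of this form is $T^{3/4}$. The second kind exploits the martingale property, but in special models: a known Brownian motion in Dixit [7], and quadratic tracking and switching costs in Bhuyan et al. [4]. Problem (1) has no such structure, since the Pareto frontier has kinks that may move from stage to stage. Re-planning whenever a martingale weight has moved by $\delta$ gives a bound of order $\delta^{-2}+\delta T$, which is at best $T^{2/3}$.

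We make three contributions, under Assumptions 1–3 below:

- i) a re-planning rule, built from the functions (1), with regret $O(\sqrt{oHT(1+P)}\log^{3/2}T)$ for any state dimension and without stationarity (Theorem 2);
- ii) a lower bound of order $\sqrt{oHT(1+P)}$ for $T\ge o^5H(1+P)$, which in that range settles the dependence on all four parameters up to the logarithm (Theorem 3); and
- iii) the estimate behind the upper bound, which says that any fixed sequence of Lipschitz concave functions is nearly affine along a martingale, once time is cut into a few intervals (Theorem 1).

Section 2 gives the assumptions. Section 3 proves the estimate for concave functions, and Section 4 applies it to multistage stochastic programs. Section 5 contains two examples, the second of which is the lower bound.

## 2 Preliminaries

### 2.1 The fixed-weight problem

The vector $x_t$ holds both state and control variables. It lies in a polytope $X_t$, with $X_0=\{x_0\}$. The set $\mathcal X_t(x,\omega)\subseteq X_t$ is described by constraints that are linear in $(x,x_t)$.

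**Assumption 1** *The noise terms $\omega_1,\dots,\omega_T$ are independent and finitely supported, with known laws. For every $x\in X_{t-1}$ and every $\omega$, the set $\mathcal X_t(x,\omega)$ is nonempty, and $C_t(\omega)x_t\in[0,1]^o$ on this set.*

Let $v_t(\lambda)=\min_{x\in X_{t-1}}V_t(x,\lambda)$.

**Assumption 2** *There is a known $H\in[1,T]$ such that $V_t(x,\lambda)\le v_t(\lambda)+H$ for all $t$, $x\in X_{t-1}$ and $\lambda\in\Lambda$.*

In hydro-thermal scheduling, $H$ bounds the value of full reservoirs over empty ones. It is the finite-horizon analogue of the bias span in reinforcement learning [2]. The value $H=T$ is always valid, but our bounds are informative only when $H$ is much smaller.

### 2.2 Changing weights

**Assumption 3** *The weights take finitely many values. There is a filtration $(\mathcal G_t)$ such that $\lambda_t$ and $\omega_{t-1}$ are $\mathcal G_t$-measurable, and $\omega_t$ is independent of $\mathcal G_t$.*

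Finiteness only avoids questions of measurability, and no bound depends on the number of values. A *competitor* is any feasible sequence of decisions in which $x_t$ is determined by $\mathcal G_t$ and $\omega_t$. Two cases are of particular interest:

- The weights react in an arbitrary way to past noise, and the competitor is the optimal policy for their true law.
- The weights are independent of the noise, and $\mathcal G_1$ contains all of $\lambda_1,\dots,\lambda_T$. The competitor then knows every future weight.

In both cases $P$ is computed from the history of the weights alone, as in Definition 1.

We write $[s,t]=\{s,\dots,t\}$. A random partition of $[1,T]$ into intervals is *adapted* if $\lambda_1,\dots,\lambda_t$ determine whether an interval starts at $t$. For a function $f$, we denote the second difference by:

$$
\mathcal Sf(\lambda,\Delta)=2f(\lambda)-f(\lambda+\Delta)-f(\lambda-\Delta).
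$$

It is nonnegative if $f$ is concave.

## 3 Concave functions along a weight process

This section involves no optimization problem. We are given a $\Lambda$-valued process $(\lambda_t)$ with finitely many values and drift $P$. We are also given deterministic concave functions $g_1,\dots,g_T$ on $\mathbb R^o$ whose supergradients lie in $[0,\Gamma]^o$.

We want to cut time into few intervals, on each of which $g_t$ is nearly affine on the weights that occur. The difficulty is that $g_t$ may have a kink exactly where $\lambda_t$ is likely to be. We therefore measure the movement of the weight on a finer scale wherever its law is concentrated. To do so, we associate with each weight a probability distribution on a cube, in such a way that no part of the cube is used too heavily on average.

The construction draws on several earlier ideas. It is a discrete relative of Krylov's estimate for controlled diffusions [12]. De Meyer [6] bounds the variation of martingales by coupling them with a fixed reference law. Comparing the boundary of a cube with its volume, in order to limit the number of switches, is the device of Kalai and Vempala [11]. The iteration in Lemma 1 is a scaling iteration for entropic transport with an inequality constraint; see [5]. The proofs below do not rely on these works.

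### 3.1 Potentials

Fix $R>0$. On $Y=(0,R)^o$, let $\rho(y)=\prod_i6y_i(R-y_i)/R^3$. This density is log-concave, vanishes on the boundary, and satisfies $\int(\partial_i\rho)^+=3/(2R)$. Integrals are over $Y$.

Let $\mathcal F$ be the set of convex functions on $\mathbb R^o$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. For $F\in\mathcal F$, define:

$$
\Phi_F(\lambda)=-\log\int e^{\lambda^\top y-F(y)}\rho(y)\,dy,\qquad r_F(y\mid\lambda)=e^{\lambda^\top y-F(y)+\Phi_F(\lambda)} .
$$

Then $r_F(\cdot\mid\lambda)\rho$ is a probability density. The function $\Phi_F$ is concave in $\lambda$ and nondecreasing in $F$. The vector $-\nabla\Phi_F(\lambda)$ is the mean of this density, so it lies in $Y$.

**Lemma 1** *There are deterministic functions $F_1\ge\dots\ge F_{T+1}=0$ in $\mathcal F$ such that $\Phi_t=\Phi_{F_t}$ and $r_t=r_{F_t}$ satisfy, for all $t\le T$, $y\in Y$ and $\lambda\in\Lambda$:*

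$$
\mathbb E\,r_t(y\mid\lambda_t)\le2,\qquad -R\le\Phi_t(\lambda)\le R(1+P).
$$

*Proof* Given $F_{t+1}$, consider the map:

$$
(\mathcal TF)(y)=\max\Big\{F_{t+1}(y),\ \log\Big(\tfrac12\,\mathbb E\,e^{\lambda_t^\top y+\Phi_F(\lambda_t)}\Big)\Big\}.
$$

The second term is convex with gradient in $\Lambda$, so $\mathcal T$ maps $\mathcal F$ into itself. The map is monotone, and so its iterates from $F_{t+1}$ increase. Each iterate $F$ satisfies:

$$
1\le\int e^{\mathcal TF-F}\rho\le\int e^{F_{t+1}-F}\rho+\tfrac12 .
$$

Hence $F\le F_{t+1}+\log2$ at some point of $Y$. By the Lipschitz bound, the iterates converge uniformly on compact sets to a fixed point, which we call $F_t$. The fixed-point equation gives $\mathbb E\,r_t(y\mid\lambda_t)\le2$, with equality wherever $F_t(y)>F_{t+1}(y)$.

Let $a_t=\int F_t\rho$. By Jensen's inequality:

$$
\Phi_t(\lambda)-\Phi_{t+1}(\lambda)=\log\int e^{F_t-F_{t+1}}r_t(\cdot\mid\lambda)\rho\ \ge\int(F_t-F_{t+1})\,r_t(\cdot\mid\lambda)\rho .
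$$

At $\lambda=\lambda_t$, the right-hand side has expectation $2(a_t-a_{t+1})$, by the equality just noted. Set $\lambda_{T+1}=\lambda_T$. Concavity gives:

$$
\Phi_{t+1}(\lambda_{t+1})\le\Phi_{t+1}(\lambda_t)+\nabla\Phi_{t+1}(\lambda_t)^\top(\lambda_{t+1}-\lambda_t),
$$

and the gradient terms have total expectation at most $RP$. Summing over $t$:

$$
2a_1\le\mathbb E\,\Phi_1(\lambda_1)-\mathbb E\,\Phi_{T+1}(\lambda_T)+RP .
$$

For $\lambda\in\Lambda$ we have $0\le\lambda^\top y\le R$ on $Y$. Thus $\Phi_{T+1}(\lambda)\ge-R$ and, by Jensen's inequality, $\Phi_1(\lambda)\le a_1$. It follows that $a_1\le R(1+P)$. Since $\Phi_{T+1}\le\Phi_t\le\Phi_1$, the proof is complete. $\square$

### 3.2 Curvature

Fix $t$ and $\lambda\in\Lambda$, and let $y$ have density $r_t(\cdot\mid\lambda)\rho$. We call $\Delta\in\mathbb R^o$ *short* at $(t,\lambda)$ if some open interval of length $1/4$ contains $\Delta^\top y$ with probability at least $1/2$. Define:

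$$
e_t(\lambda)=\sup\Big\{2g_t\big(\lambda+\tfrac{\Delta+\Delta'}2\big)-g_t(\lambda+\Delta)-g_t(\lambda+\Delta'):\ \Delta,\Delta'\text{ short at }(t,\lambda)\Big\}\ge0 .
$$

**Lemma 2** *For every $t$, we have $\mathbb E\,e_t(\lambda_t)\le12\,o\Gamma/R$.*

*Proof* Mollification approximates $g_t$ uniformly, and it preserves concavity and the bounds on the supergradients. We may therefore assume that $g=g_t$ is smooth. Also choose a smooth convex $F$ with $|F-F_t|\le\frac12\log2$, so that $r_F$ and $r_t$ agree within a factor of $2$.

The function $\Psi=F-\log\rho$ is smooth and convex on $Y$. Put:

$$
z(y)=\nabla g(\nabla\Psi(y))\in[0,\Gamma]^o,\qquad \chi=-\operatorname{div}z=\operatorname{tr}\big(-\nabla^2g(\nabla\Psi)\,\nabla^2\Psi\big)\ge0 .
$$

Neither function depends on $\lambda$. If $q\ge0$ is smooth on the closed cube and vanishes on its boundary, then:

$$
\int\chi q=\int z^\top\nabla q. \tag{2}
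$$

To see this, integrate by parts on smaller cubes. The boundary terms tend to zero because $z$ is bounded, and monotone convergence applies on the left.

Now fix $\lambda$, and write $\mathbb E_q$ for expectation under the density $q=r_F(\cdot\mid\lambda)\rho$. Let $\xi=\nabla\Psi-\lambda=-\nabla q/q$. Integration by parts gives $\mathbb E_q[\varphi\xi]=\mathbb E_q[\nabla\varphi]$ for every Lipschitz function $\varphi$. In particular, $\mathbb E_q\xi=0$.

Let $\Delta$ be short, with interval $(b,b+\frac14)$. Under $q$, this interval contains $\Delta^\top y$ with some probability $\alpha\ge1/4$. Hence the function:

$$
\varphi(y)=\alpha^{-1}\min\{(\Delta^\top y-b)^+,\tfrac14\}
$$

takes values in $[0,1]$ and satisfies $\mathbb E_q[\varphi\xi]=\Delta$.

The function $h(\Delta)=g(\lambda)+\nabla g(\lambda)^\top\Delta-g(\lambda+\Delta)$ is convex and nonnegative, with $h(0)=0$. Therefore:

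$$
h(\Delta)\le\mathbb E_q\,h(\varphi\xi)\le\mathbb E_q\,h(\xi)=\mathbb E_q[g(\lambda)-g(\lambda+\xi)]\le-\mathbb E_q[z^\top\xi]=\int\chi q .
$$

The last inequality is concavity of $g$ at $\lambda+\xi=\nabla\Psi$, and the last equality is (2).

The quantity in the definition of $e_t(\lambda)$ equals $h(\Delta)+h(\Delta')-2h(\frac{\Delta+\Delta'}2)$, so $e_t(\lambda)\le2\int\chi q$. By Lemma 1, $\mathbb E\,r_F(y\mid\lambda_t)\le4$. Using (2) with $\rho$ in place of $q$, we obtain:

$$
\mathbb E\,e_t(\lambda_t)\le8\int\chi\rho=8\int z^\top\nabla\rho\le8\,o\Gamma\cdot\frac3{2R}. \qquad\square
$$

### 3.3 The partition

**Theorem 1** *There is an absolute constant $K_0$ with the following property. Let $(\lambda_t)$ and $(g_t)$ be as at the start of this section, and let $R>0$ and $k\ge1$. Then there are an adapted partition $\mathcal B$ and random variables $e_t\ge0$ such that:*

$$
\mathbb E|\mathcal B|\le1+K_0k^2R(1+P),\qquad \mathbb E\,e_t\le12\,o\Gamma/R,
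$$

*and, whenever $t,u,u'$ lie in the same interval of $\mathcal B$ and $|\kappa|\le k$:*

$$
\mathcal Sg_t\big(\lambda_u,\ \kappa(\lambda_u-\lambda_{u'})\big)\le e_t. \tag{3}
$$

*Proof* Take $e_t=e_t(\lambda_t)$, so that the second bound is Lemma 2. Put $a=1/(32k)$ and $\varepsilon=a^2/72$. Let $Q_t$ be the distribution with density $r_t(\cdot\mid\lambda_t)\rho$, and let $\bar y_t$ be its mean. For $s\le t$, define $\zeta_{s,t}(y)=(\lambda_t-\lambda_s)^\top(y-\bar y_s)$ and:

$$
D(s,t)=\Phi_s(\lambda_s)-\Phi_t(\lambda_t)-\bar y_s^\top(\lambda_t-\lambda_s).
$$

From the definitions:

$$
\frac{dQ_t}{dQ_s}=\exp\big(\zeta_{s,t}+F_s-F_t-D(s,t)\big). \tag{4}
$$

We have $F_s\ge F_t$, and $\zeta_{s,t}$ has mean zero under $Q_s$. Integrating (4) therefore gives:

$$
1\le\mathbb E_{Q_s}e^{\zeta_{s,t}}\le e^{D(s,t)}. \tag{5}
$$

In particular, $D(s,t)\ge0$.

The first interval of $\mathcal B$ starts at $1$. After a start at $s$, the next interval starts at the first $t$ with $D(s,t)>\varepsilon$. This partition is adapted. Let $s(t)$ be the start of the interval containing $t$. Summing $D$ over consecutive starts, and from the last start to $T$:

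$$
\varepsilon(|\mathcal B|-1)\le\Phi_1(\lambda_1)-\Phi_T(\lambda_T)-\sum_{t<T}\bar y_{s(t)}^\top(\lambda_{t+1}-\lambda_t).
$$

The vector $\bar y_{s(t)}\in Y$ is determined by $\lambda_1,\dots,\lambda_t$. By Lemma 1 and the definition of $P$, the right-hand side has expectation at most $2R(1+P)$. This proves the first bound with $K_0=144\cdot32^2$.

Finally, let $t,u,u'$ lie in the interval that starts at $s$. For each $j\in\{t,u,u'\}$, (5) gives:

$$
\mathbb E_{Q_s}\big[e^{\zeta_{s,j}}-1-\zeta_{s,j}\big]\le e^\varepsilon-1\le2\varepsilon .
$$

The function $e^x-1-x$ is nonnegative, and is at least $a^2/3$ for $|x|\ge a$. Thus $Q_s(|\zeta_{s,j}|\ge a)\le1/12$. Let $E\subseteq Y$ be the set on which all three of the $|\zeta_{s,j}|$ are less than $a$. Then $Q_s(E)\ge3/4$, and (4) gives $Q_t(E)\ge\frac34e^{-a-\varepsilon}\ge\frac12$.

Put $\Delta_\pm=\lambda_u-\lambda_t\pm\kappa(\lambda_u-\lambda_{u'})$. On $E$:

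$$
|\Delta_\pm^\top(y-\bar y_s)|<2a+2ak\le\tfrac18 .
$$

Hence $\Delta_+$ and $\Delta_-$ are short at $(t,\lambda_t)$, and (3) follows from the definition of $e_t$. $\square$

## 4 Multistage stochastic programming with changing weights

The partition in Theorem 1 depends on the law of the weights, so a policy cannot use it. The policy instead tests for curvature directly, and the partition appears only in the analysis.

The test reflects one weight through another, which may produce a point outside $\Lambda$. Let $\Pi=\{\nu\in\mathbb R^o:\sum_i\nu_i=1\}$ and $n(\nu)=\sum_i\max\{-\nu_i,0\}$. For $\nu\in\Pi$, put $\hat\nu=\nu^+/(1+n(\nu))\in\Lambda$. The entries of $\nu-\hat\nu$ sum to zero and $\|\nu-\hat\nu\|_1=2n(\nu)$, so:

$$
|(\nu-\hat\nu)^\top c|\le n(\nu)\quad\text{for all }c\in[0,1]^o. \tag{6}
$$

For an interval $I=[s,t]$ and $\nu\in\Pi$, define:

$$
A_I(\nu)=v_s(\hat\nu)-v_{t+1}(\hat\nu)-|I|\,n(\nu).
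$$

This function is additive over adjacent intervals. On $\Lambda$, it approximates the weight-space form of the Pareto frontier of the stages in $I$.

Algorithm 1 keeps following the fixed-weight policy adopted in stage $s$. It re-plans when the frontier accumulated since $s$ bends by more than $14H$ over the range of weights announced since $s$.

---

**Algorithm 1:** Re-planning by curvature

Set $s\leftarrow1$

**for** $t=1,\dots,T$ **do**

1. Observe $\lambda_t$.
2. If $\displaystyle\max_{u\in[s,t]}\mathcal SA_{[s,t]}(\lambda_s,\lambda_u-\lambda_s)>14H$, set $s\leftarrow t$.
3. Observe $\omega_t$, and choose $x_t$ by solving the stage problem in (1) with weight $\lambda_s$.

**end**

---

The intervals on which $s$ is constant are called *phases*. They form an adapted partition $\mathcal Q$.

### 4.1 Bounds on intervals

For a competitor with costs $c_t$, define the *excess* $U_I(\nu)=\nu^\top\sum_{t\in I}c_t-A_I(\nu)$. The costs enter linearly, so:

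$$
U_I(\lambda+\Delta)=2U_I(\lambda)-U_I(\lambda-\Delta)+\mathcal SA_I(\lambda,\Delta). \tag{7}
$$

**Lemma 3** *Let Assumptions 1–3 hold, and let $\mathcal P$ be an adapted partition. For each $I\in\mathcal P$, let $\nu_I\in\Pi$ be determined by the weights up to the first stage of $I$. Then every competitor satisfies:*

$$
\mathbb E\sum_{I\in\mathcal P}U_I(\nu_I)\ge-H\,\mathbb E|\mathcal P| .
$$

*If each $\nu_I$ lies in $\Lambda$ and the competitor follows $\pi^{\nu_I}$ on $I$, then the left-hand side is at most $H\,\mathbb E|\mathcal P|$.*

*Proof* By (6), $U_I(\nu)\ge U_I(\hat\nu)$, so we may assume that $\nu_I\in\Lambda$. Write $\nu_t=\nu_I$ for $t\in I$. Both $\nu_t$ and $x_{t-1}$ are $\mathcal G_t$-measurable, and $\omega_t$ is independent of $\mathcal G_t$. Hence (1) gives:

$$
\mathbb E\big[\nu_t^\top c_t+V_{t+1}(x_t,\nu_t)-V_t(x_{t-1},\nu_t)\big]\ge0,
$$

with equality if $\pi^{\nu_t}$ is followed. Sum over $t$. Within each interval $I$ the cost-to-go terms telescope. By Assumption 2, the resulting expression differs from $U_I(\nu_I)$ by at most $H$. $\square$

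The function $A_I$ need not be concave, so Theorem 1 does not apply to it directly. The next lemma bounds its second differences by those of concave functions. From now on, let $m=\lceil\log_2T\rceil$ and $\Gamma=6(m+1)$.

**Lemma 4** *Let Assumptions 1 and 2 hold. There are concave functions $g_1,\dots,g_T$ on $\mathbb R^o$, with supergradients in $[0,\Gamma]^o$, such that for every interval $I$, every $\lambda\in\Lambda$ and every $\Delta$ whose entries sum to zero:*

$$
-4H\le\mathcal SA_I(\lambda,\Delta)\le12H+2\sum_{t\in I}\mathcal Sg_t(\lambda,\Delta).
$$

*Proof* For $\nu\in\mathbb R^o$, let $G_I(\nu)$ be the infimum of $\nu^\top\mathbb E\sum_{t\in I}c_t$ over all incoming states and all policies on $I$. This function is concave, with supergradients in $[0,|I|]^o$. The function $\tilde G_I=G_I-2|I|n$ is also concave, has supergradients in $[0,3|I|]^o$, and equals $G_I$ on $\Lambda$.

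Telescoping (1) as in Lemma 3 gives $|G_I-A_I|\le H$ on $\Lambda$. With (6), it follows that $\tilde G_I-H\le A_I\le G_I+H$ on $\Pi$. Suppressing the arguments $(\lambda,\Delta)$, we obtain:

$$
-4H\le\mathcal SG_I-4H\le\mathcal SA_I\le\mathcal S\tilde G_I+4H .
$$

This proves the lower bound. If $I\subseteq J$ are intervals, then $J\setminus I$ consists of at most two intervals, so additivity gives:

$$
\mathcal SA_I\le\mathcal SA_J+8H. \tag{8}
$$

Let $J(t,j)=\{u\in[1,T]:|u-t|<2^j\}$, and define:

$$
g_t=\sum_{j=0}^m2^{-j}\tilde G_{J(t,j)} .
$$

Since $|J(t,j)|<2^{j+1}$, the supergradients of $g_t$ lie in $[0,\Gamma]^o$. Take $j=\lceil\log_2|I|\rceil$. For each $t\in I$ we have $I\subseteq J(t,j)$, and so:

$$
\mathcal SA_I\le\mathcal S\tilde G_{J(t,j)}+12H\le2^j\,\mathcal Sg_t+12H\le2|I|\,\mathcal Sg_t+12H .
$$

Averaging over $t\in I$ gives the upper bound. $\square$

### 4.2 Regret

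**Theorem 2** *Let Assumptions 1–3 hold. There is an absolute constant $K$ such that the regret of Algorithm 1 against every competitor is at most:*

$$
K\sqrt{oHT(1+P)}\ \log^{3/2}(2T).
$$

*The expected number of phases is at most $K\sqrt{oT(1+P)\log(2T)/H}$.*

Before the proof, we explain why it is not enough to count phases. Within a phase, a competitor can profit from small movements of the weight, particularly if it foresees them. We handle this by writing the sequence of weights as a convex combination of piecewise-constant sequences, one for each time scale. Fine scales have many pieces but receive small coefficients.

*Proof* Let $B=\sqrt{o\Gamma HT(1+P)}$ and $R=o\Gamma T/B$. Then $R(1+P)=B/H\ge1$. For $\ell=0,\dots,m$, apply Theorem 1 to the functions of Lemma 4, with parameters $2^{-\ell}R$ and $k=2^{\ell+2}$. This gives partitions $\mathcal B_\ell$ and variables $e_t^\ell$ with:

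$$
\mathbb E|\mathcal B_\ell|\le(1+16K_0)\,2^\ell B/H,\qquad\mathbb E\sum_te_t^\ell\le12\cdot2^\ell B. \tag{9}
$$

*Step 1: the phases.* Suppose that the test fires in stage $t$, and that the previous phase began at $s$. If $s$ and $t$ lie in the same interval of $\mathcal B_0$, then Lemma 4 and (3) give $\sum_{u\in[s,t]}e_u^0>H$. Otherwise, an interval of $\mathcal B_0$ starts in $[s+1,t]$. Each stage belongs to at most two of the intervals $[s,t]$, so:

$$
\mathbb E|\mathcal Q|\le\mathbb E|\mathcal B_0|+\frac2H\,\mathbb E\sum_te_t^0\le(25+16K_0)B/H. \tag{10}
$$

This proves the second claim.

Next, consider a phase $[s,t]$ and put $\mu=\lambda_s$. Either $s=t$, or the test did not fire in stage $t$. In both cases, $\mathcal SA_{[s,t]}(\mu,\lambda_u-\mu)\le14H$ for all $u\in[s,t]$. By (8):

$$
\mathcal SA_I(\mu,\lambda_u-\mu)\le22H\quad\text{for all intervals }I\subseteq[s,t]\text{ and all }u\in[s,t]. \tag{11}
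$$

*Step 2: decomposing the weights.* For $\ell\le m$, let $\mathcal P_\ell$ be the common refinement of $\mathcal Q,\mathcal B_0,\dots,\mathcal B_\ell$, and put $w_\ell=2^{-\ell-1}$. Let $\mathcal P_{m+1}$ be the partition into single stages, and put $w_{m+1}=2^{-m-1}$. These partitions are adapted and nested. Write $M_\ell=w_0+\dots+w_\ell$, so that $M_{m+1}=1$.

For $I\in\mathcal P_\ell$, let $\lambda_I$ be the weight in the first stage of $I$. Put $\Delta_I^0=0$. For $\ell\ge1$, let $I'\in\mathcal P_{\ell-1}$ contain $I$, and put:

$$
\Delta^\ell_I=\frac{M_{\ell-1}}{w_\ell}(\lambda_I-\lambda_{I'}).
$$

Then $w_\ell(\lambda_I+\Delta^\ell_I)=M_\ell\lambda_I-M_{\ell-1}\lambda_{I'}$. The vectors $w_\ell(\lambda_I+\Delta^\ell_I)$ of the intervals containing stage $t$, one at each level, therefore sum to $\lambda_t$.

Let $U_I$ and $U_I^*$ be the excesses of Algorithm 1 and of the competitor. The regret equals:

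$$
\sum_{\ell=0}^{m+1}w_\ell\ \mathbb E\sum_{I\in\mathcal P_\ell}\big[U_I(\lambda_I+\Delta^\ell_I)-U_I^*(\lambda_I+\Delta^\ell_I)\big]. \tag{12}
$$

*Step 3: one level.* Fix $\ell$. For $I\in\mathcal P_\ell$, write $\Delta_I=\Delta_I^\ell$, and let $\mu_I$ be the weight that Algorithm 1 uses on $I$. Apply (7) about $\lambda_I$, and then about $\mu_I$. The bracket in (12) becomes:

$$
\begin{aligned}
&4U_I(\mu_I)-2U_I(2\mu_I-\lambda_I)-U_I(\lambda_I-\Delta_I)-U_I^*(\lambda_I+\Delta_I)\\
&\qquad+2\,\mathcal SA_I(\mu_I,\lambda_I-\mu_I)+\mathcal SA_I(\lambda_I,\Delta_I).
\end{aligned}
$$

Every weight in the first line lies in $\Pi$ and is known in the first stage of $I$. Algorithm 1 is itself a competitor, and it follows $\pi^{\mu_I}$ on $I$. By Lemma 3, the sum of the first line over $I$ has expectation at most $8H\,\mathbb E|\mathcal P_\ell|$.

By (11), the first term of the second line is at most $44H$. The last term is zero if $\ell=0$. If $\ell\ge1$, then $I'$ lies in one interval of $\mathcal B_{\ell-1}$, and $M_{\ell-1}/w_\ell\le2^{\ell+1}$. Lemma 4 and (3) then bound this term by $12H+2\sum_{t\in I}e_t^{\ell-1}$.

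*Step 4: summing the levels.* The regret is therefore at most:

$$
64H\sum_{\ell=0}^{m+1}w_\ell\,\mathbb E|\mathcal P_\ell|+2\sum_{\ell=1}^{m+1}w_\ell\,\mathbb E\sum_te_t^{\ell-1}. \tag{13}
$$

We have $|\mathcal P_\ell|\le|\mathcal Q|+\sum_{i\le\ell}|\mathcal B_i|$ for $\ell\le m$, and $w_{m+1}|\mathcal P_{m+1}|\le1$. Hence the first sum is at most:

$$
1+\mathbb E|\mathcal Q|+\sum_{i=0}^m2^{-i}\,\mathbb E|\mathcal B_i| .
$$

By (9) and (10), both terms of (13) are at most an absolute constant times $(m+1)B$. Since $\Gamma=6(m+1)$ and $m+1=O(\log(2T))$, the theorem follows. $\square$

The proof does not use linearity of the stage problems. It applies equally to integer or nonconvex stage problems in which the minima are attained.

One consequence concerns the weights viewed as uncertain prices. Their law may be non-Markovian, and need not be known.

**Corollary 1** *Let Assumptions 1 and 2 hold, and let the weights be a finitely valued martingale that is independent of the noise. Then the expected value of perfect information about the weights is at most $K\sqrt{oHT}\log^{3/2}(2T)$. Algorithm 1 comes within this amount of the optimal cost under that information.*

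*Proof* Apply Theorem 2 with $\mathcal G_t=\sigma(\lambda_1,\dots,\lambda_T,\omega_1,\dots,\omega_{t-1})$. $\square$

In practice, (1) is solved only approximately. The error then enters the bound additively.

**Corollary 2** *Let Assumptions 1 and 3 hold. Let continuous functions $\hat V_t$, with $\hat V_{T+1}=0$, satisfy Assumption 2 and satisfy (1) within $\eta\in(0,1]$ at every state and weight. Run Algorithm 1 with $\hat V_t$ and $5H$ in place of $V_t$ and $H$. In addition, start a new phase, without testing, whenever the current one has lasted $L=\lfloor H/\eta\rfloor$ stages. Then the regret is $O\big(\sqrt{oHT(1+P)}\log^{3/2}(2T)+\eta T\big)$.*

*Proof* Telescoping over an interval $I$ now incurs an error of at most $H+\eta|I|$. Every phase and every tested interval has at most $L$ stages. For such an interval, the proof of Lemma 4 compares $A_J$ with $G_J$ only when $|J|\le4L$. Thus every application of Lemmas 3 and 4 remains valid with $5H$. The forced restarts add at most $T/L\le2\eta T/H$ phases to (10), and hence at most $640\eta T$ to (13). $\square$

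## 5 Examples

Both examples are linear programs without noise, so all randomness comes from the weights.

### 5.1 A simple example

We first show that the two obvious policies fail. Let $x_t\in[0,1]$, with $x_0=\frac12$, and let:

$$
c_t=\tfrac12\,(d_t+x_t,\ d_t+1-x_t),\qquad|x_t-x_{t-1}|\le d_t\le1 .
$$

Assumption 2 holds with $H=1$. For $\lambda_t=(\frac12+\delta_t,\frac12-\delta_t)$, the weighted stage cost is $\frac14+\frac12d_t+\delta_t(x_t-\frac12)$.

Let $T\ge16$ be even, and let $\delta_1=2/T$. From $\pm2/T$, the process $\delta_t$ jumps to $\pm\frac12$ with probability $8/(T+4)$, and otherwise moves to $\mp2/T$. It freezes after a jump, and at stage $T/2$ at the latest. This process is a martingale.

Let $b=\sum_t(\frac14-\frac12|\delta_t|)$. Every policy pays at least $b+\frac12\sum_td_t$. A competitor that stays at $\frac12$ until the weight freezes, and then moves to the better endpoint, pays at most $b+1$.

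For $t\le T/2$, we have $(T-t+1)|\delta_t|>\frac12$. The policy $\pi^{\lambda_t}$ therefore moves at once to $0$ if $\delta_t>0$, and to $1$ if $\delta_t<0$. With probability at least $(1-8/T)^{T/2}\ge4^{-4}$ there is no jump, and then this happens in alternating directions for $T/2$ stages. Applying $\pi^{\lambda_t}$ in each stage thus has regret $\Omega(T)$.

The policy $\pi^{\lambda_1}$ stays at $0$. A jump to $-\frac12$ has probability bounded away from zero, so this policy also has regret $\Omega(T)$.

### 5.2 Scheduling with reserve

In the second example, the operator repeatedly commits to a schedule and may buy reserve, which allows later deviations. Reserve is worth buying only if the decision maker is about to learn something.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $o\ge2$, $H\ge1$, $P\ge0$ and $T\ge o^5H(1+P)$. There is a linear instance satisfying Assumptions 1 and 2, and a finite family of finitely valued weight processes with drift at most $P$, such that every policy, even a randomized one, has regret at least:*

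$$
c\sqrt{oHT(1+P)}
$$

*for some process in the family. The competitor knows which process is used, but observes only the current and past weights.*

*Proof* Let $d=\lfloor o/2\rfloor$ and $h=\lfloor H\rfloor$. For an even integer $M\ge2$, chosen below, put:

$$
\delta=\frac1{dM},\qquad\gamma=\frac{\delta^2}4,\qquad L=\frac h{\delta^2},\qquad N=\frac d{4\delta^2}.
$$

Both $L$ and $N$ are integers. We use weights of the form $\frac1d(u_1,1-u_1,\dots,u_d,1-u_d)$, with $u\in[0,1]^d$. If $o$ is odd, the last objective has zero cost and zero weight.

*The instance.* There are $N$ epochs of $L+1$ stages. In epoch $k$, coordinate $i$ has an offset $a_{ki}\in\{0,\dots,d-1\}$ and thresholds $\theta_{ij}=(a_{ki}+jd)\delta$ for $j=0,\dots,M-1$.

In the first stage of an epoch, the operator chooses a schedule $p\in[-1,1]^{d\times M}$ and a reserve $q\in[0,1]$, and the stage cost is zero. These are carried as the state through the epoch. In each of the other $L$ stages, the operator chooses $b\in[-1,1]^{d\times M}$ and $s\in[0,2]$ with $\|b-p\|_\infty\le q+s$. With $f=\gamma(q/2+s)$, objectives $2i-1$ and $2i$ have costs:

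$$
\frac14+f-\frac1{4M}\sum_jb_{ij}(1-\theta_{ij})\qquad\text{and}\qquad\frac14+f+\frac1{4M}\sum_jb_{ij}\theta_{ij}.
$$

These lie in $[0,1]$. The weighted cost is:

$$
\frac14+f-\frac\delta4\sum_{i,j}b_{ij}(u_i-\theta_{ij}). \tag{14}
$$

Any $b$ is feasible from any state with $s=2$, and the state is chosen afresh in the next epoch. The state therefore changes the cost-to-go by at most $\frac52\gamma L\le H$, so Assumption 2 holds.

*The weights.* The processes are indexed by $\beta\in\{0,1\}^N$, and start at $u_i=\frac12$ for all $i$. An epoch is *active* if, in its first stage, some $u_i\in(0,1)$ equals one of its thresholds $\theta_{ij}$. We then *select* the first such pair $(i,j)$.

If epoch $k$ is active and $\beta_k=1$, the selected coordinate moves by $\sigma_k\delta$ just after the first stage, where $\sigma_k$ is an independent fair sign. No other moves occur. For each $\beta$, the process is a martingale on the grid $\{0,\delta,\dots,1\}^d$.

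Let $\beta$ be uniformly random and, for the moment, let the offsets be independent and uniform. Given the past, each coordinate in $(0,1)$ equals one of its thresholds with probability $1/d$, independently of the others. A given coordinate thus moves with probability at most $1/(2d)$ per epoch. At all times:

$$
\mathbb E(u_i-\tfrac12)^2\le\frac{N\delta^2}{2d}=\frac18,
$$

so $u_i\in(0,1)$ with probability at least $1/2$. If $d'$ coordinates lie in $(0,1)$, the epoch is active with probability $1-(1-1/d)^{d'}\ge d'/(2d)$. Hence each epoch is active with probability at least $1/4$. We fix offsets for which the expected number of active epochs is at least $N/4$.

*The regret.* We measure (14) against the baseline $\frac14-\frac\delta4\sum|u_i-\theta_{ij}|$, where the sum omits the selected pair, if there is one. For any policy, the cost per stage minus the baseline is:

- at least $0$ in an inactive epoch;
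- at least $\gamma q/2$ in an active epoch with $\beta_k=0$; and
- at least $\gamma(q/2+s-\sigma_kb_{ij})\ge-\gamma q/2-\gamma\sigma_kp_{ij}$ in an active epoch with $\beta_k=1$.

The pair $(\beta_k,\sigma_k)$ is independent of everything the policy has seen when it chooses $(p,q)$. The policy's expected cost is therefore at least the expected baseline.

The competitor knows $\beta$. It chooses $p_{ij}=\operatorname{sign}(u_i-\theta_{ij})$, with $\operatorname{sign}(0)=0$, and $s=0$. In an active epoch with $\beta_k=1$, it takes $q=1$, sets $b_{ij}=\sigma_k$ for the selected pair, and sets $b=p$ elsewhere. It then pays $\gamma/2$ less than the baseline per stage. In all other epochs, it takes $q=0$ and $b=p$, and pays the baseline.

Averaged over $\beta$, the regret is at least:

$$
\frac N4\cdot\frac12\cdot\frac{\gamma L}2=\frac{hd^3M^2}{256}.
$$

The construction uses $N(L+1)\le hd^5M^4/2$ stages.

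*Choice of parameters.* Concatenate $N'=1+\lfloor P\rfloor$ copies with independent indices $\beta$, resetting $u$ between copies. Each reset moves the weight by at most $1$ in $\|\cdot\|_1$, so the drift is at most $P$.

Let $M$ be the largest even integer with $N'hd^5M^4/2\le T$, and pad the instance with stages of zero cost. The hypothesis on $T$ gives $M\ge2$, and maximality gives $M^4>T/(8N'hd^5)$. For some member of the family, the regret is at least:

$$
\frac{N'hd^3M^2}{256}\ge\frac1{256}\sqrt{\frac{N'hdT}8}.
$$

The result follows from $N'\ge(1+P)/2$, $h\ge H/2$ and $d\ge o/3$. $\square$

## 6 Conclusion

When the value of the state is bounded, the cost-to-go functions computed for fixed weights also suffice for a decision maker whose weights change. They should be used with inertia, and the curvature of the Pareto frontier determines when to re-plan. Unforeseeable changes then cost $\tilde O(\sqrt{oHT})$ in total, however often they occur. In the worst case this order cannot be improved once $T\ge o^5H$.

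Two questions about the rate remain open: the exact logarithmic factor, and the optimal regret when $T<o^5H(1+P)$. Our results also require cost-to-go functions that are accurate at all states and weights, and we have not analyzed the work needed to compute them. It would be useful to know whether accuracy along the sampled trajectories of stochastic dual dynamic programming is enough.
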